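# Learning $k$-Sparse Parity on a Flat Loss Landscape with Sign Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign stochastic gradient descent (sign SGD) is known to solve the $k$-sparse parity problem in dimension $d$ from $\tilde O(d^{k-1})$ examples, using a two-layer network with activation $z^k$. We ask what happens with activation $z^p$ for $2\le p<k$. The population correlation loss is then constant, so its gradient vanishes everywhere. We prove that a single neuron trained by sign SGD still recovers the support of the parity whenever $p\equiv k\pmod 2$. Let $\ell$ be the least odd integer with $\ell(p-1)\ge k-1$. For batch sizes $B$ between a constant and any polynomial in $d$, the number of examples is of exact order $B^{\ell-1}d^{k-1}$. After explicit normalization, it converges in law to the explosion time of a $k$-dimensional diffusion. The lower bound also holds with decaying step sizes and weight decay. At constant batch size we obtain $O(d^{k-1})$ examples, without logarithmic factors, exponential width or a gradient threshold.

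## 1 Introduction

In the $k$-sparse parity problem, a learner sees uniform points of $\{\pm1\}^d$, each labeled by the product of $k$ hidden coordinates, and must find these coordinates. The label is orthogonal to every polynomial of degree below $k$. This makes the problem a standard test of feature learning. The statistical query (SQ) model (Kearns, 1998) sets a benchmark of order $d^k$ for the number of queries divided by their squared tolerance.

Barak et al. (2022) proved that SGD on a ReLU network comes within a polynomial factor of this benchmark. Glasgow (2023) reached it, up to logarithms, for $k=2$. Kou, Chen, Gu and Kakade (2024) did so for all $k$. They trained $2^{\Theta(k)}$ neurons with activation $z^k$ on the correlation loss, using sign SGD with a dead zone and $\tilde O(d^{k-1})$ examples. Their batches are so large that each stochastic update equals the population update.

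That argument needs an activation of degree at least $k$. With a lower degree, the population loss does not depend on the weights at all. However, the expected sign of a gradient can differ from the sign of its expectation. This suggests a question:

> *Can sign SGD find a sparse parity when the population gradient is identically zero, and how many examples does it then need?*

We show that it can, and we determine the cost. The minibatch gradient has mean zero, but its distribution is slightly asymmetric, and much more so on the hidden coordinates. The sign turns this asymmetry into a drift. Averaging over a larger batch reduces the asymmetry and slows learning.

### 1.1 Our Contributions

**Theorem 1.1 (Informal).** *Fix $k\ge3$ and $p\ge2$ of the same parity, and let $\ell$ be the least odd integer with $\ell(p-1)\ge k-1$. Sign SGD with batch size $B$ on one neuron $\langle w,x\rangle^p$ separates the hidden coordinates from the rest after $\Theta(B^{\ell-1}d^{k-1})$ examples, and not earlier.*

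- **Learning without a gradient.** A quadratic neuron finds any parity of even order $k\ge4$. For each batch size $B\ge1$ that is polynomial in $d$, it uses asymptotically
$$\frac{\pi}{2((k-3)!!)^2}\,B^{k-2}d^{k-1}\,\zeta_k$$
examples. Here $\zeta_k$ is a positive random variable whose law depends only on $k$.
- **A sharper match to the SQ benchmark.** At constant batch size, one neuron uses $O(d^{k-1})$ examples and $O(d^k)$ scalar gradient evaluations. This includes the case $p=k$. The step size can be $1$.
- **A lower bound for the actual algorithm.** It concerns true minibatch noise, with no oracle and no injected noise. It matches the upper bound in both $B$ and $d$.

**Notation.** We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\|\cdot\|$ for the Euclidean norm. $Z$ is a standard Gaussian. Unless indicated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the parameters $k,p,D$ of Condition 4.2, and $d$ is sufficiently large. We set
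$$q=p-1,\qquad L=\log d,\qquad H=e^{L^2}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-d^c)$. This property survives a union bound over $H^{O(1)}$ events.

## 2 Related Work

**$k$-parity problem.** Table 1 lists the closest guarantees. Edelman et al. (2023) trade width for examples through sparse initialization. Abbe et al. (2023) study the exponent $k-1$ through the leap complexity. Singh et al. (2026) identify a parity from one accurate gradient query to a designed neuron. In these works the signal is the population gradient. Our special case $p=2$, $B=1$ is SGD with activation $|z|$, and its drift is the Fourier gap of a halfspace used by Barak et al. (2022). For $B>1$ the sign couples the examples of a batch, and this reduction no longer applies.

| | Activation | Algorithm | Width | Examples | Output |
|---|---|---|---|---|---|
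| Barak et al. (2022) | ReLU | SGD | $2^{\Theta(k)}$ | $\tilde O(d^{k+1})$ | classifier |
| Kou et al. (2024) | $z^k$ | sign SGD, dead zone | $2^{\Theta(k)}$ | $\tilde O(d^{k-1})$ | classifier |
| This paper | $z^k$ | sign SGD | $1$ | $\Theta(d^{k-1})$ | exact support |
| This paper | $z^p$, $p<k$ | sign SGD | $1$ | $\Theta(B^{\ell-1}d^{k-1})$ | exact support |

*Table 1: Guarantees for fixed $k$. Our rows assume Condition 4.2.*

**Bias of sign SGD.** Sign SGD (Bernstein et al., 2018) can fail to minimize the loss under asymmetric noise (Karimireddy et al., 2019). Chen et al. (2020) trace such failures to the gap between median and mean. We rely on the same bias, which in our setting is the only source of progress.

**Online learning in high dimension.** Ben Arous et al. (2021) found the exponent $k-1$ for Gaussian single-index models, and later derived diffusion limits for SGD (2022). For those models, Arnaboldi et al. (2024) showed that correlation-loss SGD keeps this sample exponent over a wide range of batch sizes. Barzilai and Shamir (2026) deduce lower bounds for ordinary SGD from smallness of the population gradient, under regularity assumptions. Our upper bound shows that such smallness alone does not stop sign SGD.

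## 3 Problem Setup

**Definition 3.1 ($k$-parity).** A set $A\subset[d]$ of size $k$ is hidden. An example is $(x,y)$ with $x$ uniform on $\{\pm1\}^d$ and $y=\chi_A(x)$. The goal is to output $A$.

**Two-layer neural networks.** Let $f(x)=\sum_{r=1}^m a_r\langle w^{(r)},x\rangle^p$ with fixed $a_r\in\{\pm1\}$, and take the correlation loss $1-yf(x)$. The gradient of one neuron does not involve the others. We therefore follow a single neuron $(a,w)$.

**Algorithm.** Start from $w_0\sim N(0,I_d)$. At step $t$, draw $B$ fresh examples and set
$$w_{t+1}=(1-\eta_t\lambda)w_t+\eta_ts_t,\qquad s_t=\operatorname{sign}\Big(a\sum_{b=1}^By_b\langle w_t,x_b\rangle^qx_b\Big).\tag{3.1}$$
The sign acts on each coordinate, and ties are broken by independent fair coins. Normalize the weights by the standard deviation they would have under fair signs:
$$v_0=1,\qquad v_{t+1}=(1-\eta_t\lambda)^2v_t+\eta_t^2,\qquad u_t=w_t/\sqrt{v_t}.$$
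The output is read at time
$$\tau=\min\{t:\|u_t\|_\infty>L\}.$$
It is the vector $\hat w\in\{-1,0,1\}^d$ obtained by rounding $w_\tau/\|w_\tau\|_\infty$.

**Remark 3.2.** This is the update of Kou et al. (2024) with the dead zone removed and with Gaussian initialization. If $\hat w$ has support $A$, then $x\mapsto\prod_{j:\hat w_j\ne0}x_j$ has zero test error. For $p<k$ some such read-out is necessary, because no polynomial of degree $p$ sign-represents the label.

## 4 Main Results

We first record two exact cancellations.

**Proposition 4.1.** *If $p<k$, the population loss equals $1$ for all weights. If $p\not\equiv k\pmod2$, then $\mathbb E[s_t\mid w_t]=0$.*

*Proof.* The character $\chi_A$ is orthogonal to polynomials of degree below $k$. For the second claim, negating every input in the batch multiplies the sum in (3.1) by $(-1)^{k+p}$. ∎

**Condition 4.2.** The integers $k\ge3$, $p\ge2$ and $D\ge1$ are fixed. The other parameters may depend on $d$.

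- The degrees satisfy $p\equiv k\pmod2$.
- The batch size satisfies $B_0\le B\le d^D$. Here $B_0=1$ if $p=2$, and otherwise $B_0=B_0(k,p)$ is a sufficiently large constant. If $p\ge k$, we also require $B\le d^{k-2}$.
- The step sizes satisfy $1\ge\eta_0\ge\eta_1\ge\dots>0$, and $0\le\lambda\eta_0\le1/2$.

Let $\ell$ be as in Theorem 1.1, so $\ell\ge3$ exactly when $p<k$. Put
$$f_\xi(x)=\sin(\xi x^q),\qquad \alpha_*(\xi)=\mathbb E\cos(\xi Z^q),\qquad \beta_*(\xi)=\mathbb Ef_\xi^{(k-1)}(Z).$$
The time scale $N$ of the problem is defined by
$$c_B=\frac{2B}{\pi}\int_0^\infty\beta_*(\xi)\alpha_*(\xi)^{B-1}\frac{d\xi}{\xi},\qquad N=\frac{d^{k-1}}{c_B^2}.$$
We show in Appendix A that
$$(-1)^{(\ell-1)/2}c_B=\Theta(B^{1-\ell/2}),\qquad\text{so}\qquad N=\Theta(B^{\ell-2}d^{k-1})\ge cd.\tag{4.1}$$
For $p=2$ one has exactly $c_B^2=\frac2\pi((k-3)!!)^2B^{3-k}$.

For $x\in\mathbb R^k$, let $\Pi(x)=x_1\cdots x_k$ and $\Phi(r,x)=\nabla\Pi(x/\sqrt r)$. Let $W$ be a standard Brownian motion in $\mathbb R^k$, and let $\zeta_k$ be the explosion time of
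$$dX=\Phi(r,X)\,dr+dW,\qquad X(0)=0.\tag{4.2}$$
Lemma 5.1 constructs this process and shows that $0<\zeta_k<\infty$ almost surely.

**Theorem 4.3 (Recovery and limit law).** *Assume Condition 4.2, with $\lambda=0$ and a constant step size $\eta$ such that $\eta^2N\to\infty$ (for example, $\eta=1$). As $d\to\infty$, $\tau/N$ converges in distribution to $\zeta_k$. With probability tending to one,*
$$\operatorname{supp}\hat w=A\qquad\text{and}\qquad\prod_{j\in A}\hat w_j=(-1)^{(\ell-1)/2}a.$$

The number of examples is $B\tau$, which is therefore of order $B^{\ell-1}d^{k-1}$. No admissible schedule or weight decay improves this order.

**Theorem 4.4 (Lower bound).** *Under Condition 4.2, the following hold for every integer $T\ge1$.*

1. *With probability at least $1-CT/N$, we have $\tau>T$ and $\|w_t\|_\infty\le C\sqrt{L/d}\,\|w_t\|$ for all $t\le T$.*
2. *For any $i,j\in[d]$, the laws of $(w_{t,i})_{t\le T}$ and $(w_{t,j})_{t\le T}$ are within total variation distance $C\sqrt{T/N}$.*

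Part 2 does not refer to our stopping rule. For $T\ll N$, no test on the history of one weight can tell whether its coordinate lies in $A$. By part 1 and a union bound, a network of width $m$ needs $n=\Omega(B^{\ell-1}d^{k-1}/m)$ examples for some neuron to stop with constant probability.

**Corollary 4.5.** *Train one quadratic and one cubic neuron with $\eta=1$ and $\lambda=0$, and round the first one to stop. For every fixed $k\ge3$ and every sufficiently large constant $B$, this recovers $A$ from $O(d^{k-1})$ examples with probability at least $0.99$.*

**Remark 4.6.** For $p=k$, a larger batch reduces the number of steps and leaves the order of the sample size unchanged. For $p<k$ it increases both. Also, Kou et al. (2024) call a neuron *good* if the signs of its weights on $A$ multiply to $a$, and they show that the other neurons decay. In Theorem 4.3 no neuron is lost to its initialization. When $\ell\equiv3\pmod4$, the neuron finds $A$ with the sign pattern that they call *bad*.

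## 5 Overview of Proof Technique

Here is the heuristic behind the exponent. Let $z=\langle u,x\rangle/\sqrt d$. On a coordinate $j\in A$, one example contributes $\chi_{A\setminus\{j\}}(x)z^q$ to the gradient. For odd $m$, the $m$-th moment of this variable is $\mathbb E[\chi_{A\setminus\{j\}}z^{qm}]$, which vanishes unless $qm\ge k-1$. The first asymmetry thus appears in moment $\ell$, with size $d^{-(k-1)/2}$. An Edgeworth expansion predicts a bias of $B^{1-\ell/2}d^{-(k-1)/2}\asymp N^{-1/2}$ in the sign. A bias of this size overtakes a random walk after $N$ steps.

### 5.1 Warmup: The Limiting Diffusion

The polynomial $\Pi$ is harmonic, so $\Pi(X)$ has nonnegative drift. The differences $X_i^2-X_j^2$ have no drift, as in the conservation law for gradient flow on products (see Barak et al., 2022). These two facts drive the following lemma.

**Lemma 5.1.**

1. *Almost surely, (4.2) has a unique maximal solution with $\|X(r)-W(r)\|\le\sqrt r$ for all small $r$. As $r\to0$, it satisfies $X-W=O(r^{3/4})$ and $X=O(r^{1/2-1/(4k)})$.*
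2. *Almost surely, $0<\zeta_k<\infty$.*
3. *Let $\zeta^R$ be the first time that $\|X\|_\infty=R$. With probability tending to one as $R\to\infty$, we have $\Pi(X(\zeta^R))>0$ and $\min_j|X_j(\zeta^R)|\ge0.9R$.*

### 5.2 Stochastic Sign Gradient Descent

The predicted bias is far smaller than a Berry–Esseen error. Since the sign is discontinuous, the bias is also sensitive to lattice structure in the weights. We exclude such structure by a condition of Cramér type. Fix a partition of $[d]\setminus A$ into blocks $I_1,\dots,I_q$ whose sizes differ by at most one.

**Definition 5.2.** A vector $u$ is *regular* if $\|u\|_\infty\le L$, if $\big|\|u\|^2/d-1\big|\le d^{-1/20}$, and if
$$\frac1{|I|}\sum_{j\in I}\cos(\theta u_j)\le\frac23\qquad\text{for every block $I$ and all }1\le\theta\le H^3.\tag{5.1}$$

Let $\mathcal F_t$ be generated by $w_0,s_0,\dots,s_{t-1}$. Put $\mu_t=\mathbb E[s_t\mid\mathcal F_t]$ and $\varsigma=(-1)^{(\ell-1)/2}a$. Condition 4.2 is assumed from now on.

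**Lemma 5.3 (Drift).** *If $u_t$ is regular, then*
$$\sqrt N\mu_{t,j}=\varsigma\prod_{i\in A\setminus\{j\}}u_{t,i}+O(d^{-1/25})\quad(j\in A),\qquad \sqrt N|\mu_{t,j}|\le d^{-1/2}\quad(j\notin A).$$

**Lemma 5.4 (Regularity persists).** *Let $\nu\le\tau$ be the first time at which $u_t$ is not regular. W.o.p., either $\nu=\tau$ or $\nu>NL$.*

All coordinates share the same batches, so Lemma 5.4 does not follow from independence. We compare the empirical characteristic function of the weights with that of a random walk. The coefficients of the resulting martingale have squares summing to at most one, at every frequency and for every schedule.

Theorem 4.4 then follows by bounding the accumulated squared drift. For Theorem 4.3, we couple the weights on $A$ to (4.2) up to a large constant level and finish with a deterministic growth estimate.

## 6 Conclusion and Future Work

Sign SGD can recover a sparse parity from the asymmetry of its gradient noise alone. Lowering the degree of the activation leaves the exponent of $d$ unchanged and costs a factor of order $B^{\ell-1}$. Momentum also averages gradients before the sign is taken, so it would be interesting to know whether its memory length obeys the same law. Another question is how the effect extends to sparse targets other than parities.

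## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs. arXiv:2406.02157, 2024.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.
- D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.
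- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: compressed optimisation for non-convex problems. ICML, 2018.
- X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: bridging median- and mean-based algorithms. NeurIPS, 2020.
- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete, 1966.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111, 2023.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
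- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- Y. Kou, Z. Chen, Q. Gu, S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. NeurIPS, 2024.
- R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- R. Singh, M. De Llanza, C. Buckley. Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027, 2026.

## Limitations

- The order $k$ is fixed as $d\to\infty$. For $p\ge3$ we do not treat batches below the constant $B_0$.
- We stop once the support can be read off by rounding. We do not prove that the unrounded neuron later converges in Euclidean direction.
- Theorem 4.4 concerns the size and the history of individual weights. It does not cover arbitrary joint processing of all the iterates.

## A Preliminary Lemmas

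This appendix studies one step from a fixed regular vector $u$. We drop the time index. Negating $a$ negates the update, so we take $a=1$.

Let $z=\langle u,x\rangle/\sqrt d$. For a coordinate $j$, put $S=A\triangle\{j\}$ and
$$G_j=\sum_{b=1}^B\chi_S(x_b)z_b^q,\qquad \pi_S=\prod_{i\in S}\frac{u_i}{\sqrt d},\qquad \phi(\xi)=\mathbb Ee^{\mathrm i\xi\chi_S(x)z^q}.$$
Then $s_j=\operatorname{sign}G_j$. Also $\phi=\alpha+\mathrm i\beta$, where $\alpha(\xi)=\mathbb E\cos(\xi z^q)$ and $\beta(\xi)=\mathbb E[\chi_Sf_\xi(z)]$.

Let $z'$ be obtained from $z$ by replacing $x_i$, for $i\in S$, with independent uniform variables on $[-1,1]$. The fundamental theorem of calculus, applied in each of these coordinates, gives for smooth $F$
$$\mathbb E[\chi_S(x)F(z)]=\pi_S\,\mathbb EF^{(|S|)}(z').\tag{A.1}$$
Every fixed moment of $z$ and $z'$ is $O(1)$.

**Lemma A.1.** *There is $c_0>0$ such that, with $\mathcal E(\xi)=(1+\xi^2)^{-c_0}$, we have $|\phi|\le\mathcal E$ on $[0,H^2]$ and $|\alpha_*|\le\mathcal E$ on $[0,\infty)$. If $p=2$, then also $|\phi(\xi)|\le e^{-c\min(\xi^2,d)}$ on $[0,H^2]$.*

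*Proof.* Let $V_m=d^{-1/2}\sum_{i\in I_m\setminus\{j\}}u_ix_i$, with characteristic function $\psi_m$. By (5.1),
$$\sum_{i\in I_m\setminus\{j\}}\sin^2(\theta u_i)\ge|I_m|/6-1\ge cd\qquad(1/2\le\theta\le H^3/2).$$
For $0<\theta<1/2$, apply this at $n\theta$ with $n=\lceil1/(2\theta)\rceil$, and use $|\sin nx|\le n|\sin x|$. The sum is then at least $cd\theta^2$. Since $|\cos x|\le e^{-\sin^2(x)/2}$ and $\log H=o(d)$,
$$|\psi_m(\theta)|\le e^{-c\min(\theta^2,d)}\le(1+c\theta^2)^{-1}\qquad(|\theta|\le H^3).\tag{A.2}$$

Condition on the bits that appear in no $V_m$. This fixes $\chi_S$, and $z$ is $V_1+\dots+V_q$ plus a constant. For $q=1$, (A.2) gives both claims about $\phi$.

For $q\ge2$ we use Weyl differencing. Let $\tilde V_m$ be the difference of two independent copies of $V_m$, and let $Y=\tilde V_1\cdots\tilde V_{q-1}$. Differencing $z^q$ in $V_1,\dots,V_{q-1}$ leaves $q!\,YV_q$ plus terms free of $V_q$. Hence $q-1$ applications of Cauchy–Schwarz give
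$$|\phi(\xi)|^{2^{q-1}}\le\mathbb E|\psi_q(q!\,\xi Y)|\le\mathbb E(1+c\xi^2Y^2)^{-1}.$$
Here (A.2) applies because $|Y|\le d^{O(1)}$.

By (A.2) and Lemma D.1, $\mathbb P(|\tilde V_m|\le h)\le Ch$ for $h\ge H^{-3}$. Therefore $\mathbb P(|Y|\le h)\le Ch^{1/q}$ for $H^{-1}\le h\le1$. Taking $h$ to be a small constant bounds the last expectation by $1-c\min(\xi^2,1)$. Taking $h=\xi^{-1/2}$ bounds it by $C\xi^{-1/(2q)}$ for $1\le\xi\le H^2$. Together these give $|\phi|\le\mathcal E$ for small enough $c_0$.

For $\alpha_*$, split $Z$ into $q$ independent Gaussians of equal variance. The same proof then works with no restriction on frequencies. ∎

**Lemma A.2.** *Let $\delta=d^{-1/20}$ and $\Gamma(\xi)=C(1+\xi)^C$. For $\xi\ge0$,*
$$|\beta|\le|\pi_S|\xi^\ell\Gamma,\qquad|\beta_*|\le\xi^\ell\Gamma,\qquad|\alpha-\alpha_*|\le\delta\xi^2\Gamma.$$
*If $j\in A$, then also $|\beta-\pi_S\beta_*|\le\delta|\pi_S|\xi^\ell\Gamma$.*

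*Proof.* The series of $f_\xi(x)$ contains only the terms $\xi^mx^{qm}$ with $m$ odd. Those with $m<\ell$ vanish after $k-1$ derivatives in $x$. Taylor's theorem in $\xi$ therefore gives
$$|f_\xi^{(n)}(x)|\le\xi^\ell\Gamma(\xi)(1+|x|)^C\qquad(k-1\le n\le k+2).$$
With (A.1), this proves the first two bounds. In the same way, $|\partial_x^n\cos(\xi x^q)|\le\xi^2\Gamma(\xi)(1+|x|)^C$ for $n=2,3$.

Suppose that $|F''|,|F'''|\le K(1+|x|)^C$. Replace the summands of $z$ or $z'$ one at a time by Gaussians of the same variance (Lindeberg's method). This changes $\mathbb EF$ by at most $CK\sum_i|u_i|^3d^{-3/2}=O(KL/\sqrt d)$. The resulting Gaussian has variance $1+O(\delta)$, and replacing it by $Z$ costs $O(K\delta)$. Apply this to $F(x)=\cos(\xi x^q)$ and to $F=f_\xi^{(k-1)}$. ∎

For $B$ above a sufficiently large constant $B_1(k,p)$, the substitution $\xi=x/\sqrt B$ gives
$$\int_0^\infty\xi^{m-1}\Gamma^2\mathcal E^{B-2}\,d\xi=O(B^{-m/2})\qquad(1\le m\le2\ell+2).\tag{A.3}$$
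Indeed, $(1+x^2/B)^{-B}$ decreases in $B$, so the rescaled integrands have a common integrable majorant. For $p\ge3$ we take $B_0\ge B_1$.

**Proof of (4.1).** The integer $n=q\ell-k+1$ is even and nonnegative. As $\xi\to0$,
$$\beta_*(\xi)\sim(-1)^{(\ell-1)/2}\frac{(q\ell)!}{\ell!\,n!}\,\mathbb EZ^n\;\xi^\ell,\qquad\alpha_*(\xi)=1-\tfrac12\mathbb EZ^{2q}\,\xi^2+O(\xi^4).$$
The same substitution and dominated convergence show that, as $B\to\infty$,
$$(-1)^{(\ell-1)/2}B^{\ell/2-1}c_B\longrightarrow\sqrt{\frac2\pi}\,\frac{(q\ell)!}{\ell!\,n!}\,\frac{\mathbb EZ^n\;\mathbb EZ^{\ell-1}}{(\mathbb EZ^{2q})^{\ell/2}}>0.$$
This proves the claim for $B$ above a constant. For $p=2$ we have $\alpha_*=e^{-\xi^2/2}$ and $\beta_*=(-1)^{k/2-1}\xi^{k-1}e^{-\xi^2/2}$. The left side then equals $\sqrt{2/\pi}\,(k-3)!!$ for every $B\ge1$. ∎

**Proof of Lemma 5.3.** First let $B\ge B_1$. We have $|\operatorname{sign}g-\mathbb E\operatorname{sign}(g+Z/H)|\le e^{-H^2g^2/2}$, where $\operatorname{sign}0$ is replaced by its mean $0$. By Lemma A.1 and (A.3),
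$$\mathbb Ee^{-H^2G_j^2/2}=\frac1{\sqrt{2\pi}H}\int_{\mathbb R}\phi(\xi)^Be^{-\xi^2/(2H^2)}\,d\xi=O(1/H).$$
Fourier inversion now gives
$$\mu_j=\frac2\pi\int_0^\infty\operatorname{Im}(\phi^B)\,e^{-\xi^2/(2H^2)}\frac{d\xi}\xi+O(1/H)=\frac2\pi\int_0^{H^2}\operatorname{Im}(\phi^B)\frac{d\xi}\xi+O(1/H).\tag{A.4}$$
In the second equality, the Gaussian factor controls the range $\xi>H^2$. Removing this factor on $[0,H^2]$ costs $O(H^{-2})$ by (A.3).

The modulus is at most $|\phi|$ on the segment from $\alpha$ to $\alpha+\mathrm i\beta$. Taylor's theorem along this segment gives
$$|\operatorname{Im}\phi^B|\le B|\beta|\mathcal E^{B-1},\qquad|\operatorname{Im}\phi^B-B\beta\alpha^{B-1}|\le B^2\beta^2\mathcal E^{B-2}.$$
The first bound, Lemma A.2 and (A.3) yield $|\mu_j|\le CB^{1-\ell/2}|\pi_S|+O(1/H)$. For $j\notin A$ we have $|S|=k+1$, so $\sqrt N|\mu_j|=O(L^{k+1}/d)$.

For $j\in A$, the second bound and Lemma A.2 give
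$$|\operatorname{Im}\phi^B-B\pi_S\beta_*\alpha_*^{B-1}|\le\Big(B^2\pi_S^2\xi^{2\ell}+\delta|\pi_S|\big(B\xi^\ell+B^2\xi^{\ell+2}\big)\Big)\Gamma^2\mathcal E^{B-2}.$$
For large $B_1$, the range $\xi>H^2$ contributes $O(1/H)$ to $c_B$. Integrating with (A.3), we obtain
$$\mu_j=c_B\pi_S+O\big(B^{2-\ell}\pi_S^2+\delta B^{1-\ell/2}|\pi_S|+H^{-1}\big).$$
After multiplication by $\sqrt N$, the error is $L^{O(1)}(N^{-1/2}+\delta)=O(d^{-1/25})$.

It remains to treat $p=2$ with $B<B_1$. Use the last claim of Lemma A.1 and the explicit formulas for $\alpha_*$ and $\beta_*$. They give (A.4), and they show that both (A.4) and the integral defining $c_B$ can be cut at $\xi=L$ with error $d^{-\omega(1)}$. On $[0,L]$, use the bounds above with every power of $\mathcal E$ replaced by $1$. This loses only a factor $L^{O(1)}$. ∎

**Lemma A.3.** *Uniformly over regular $u$:*

1. *$\mathbb E[s_is_j]=o(1)$ for distinct $i,j\in A$.*
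2. *For fixed complex numbers $\omega_j$ with $|\omega_j|\le1$, w.o.p. $\big|\sum_{j\notin A}\omega_js_j\big|\le Cd^{4/5}$.*

*Proof.* Let $J$ be either $A$ or a subset of $[d]\setminus A$ of size at most $2\sqrt d$. Let $z^J$ be $z$ with the coordinates in $J$ deleted. For $j\in J$, put $G_j^J=\sum_by_bx_{b,j}(z_b^J)^q$, which has mean zero.

By Hölder's and Khintchine's inequalities, $\operatorname{Var}(G_j-G_j^J)\le CBL^2d^{-1/2}$. If $p<k$, then $\mathbb EG_j=0$. Otherwise (A.1) and $B\le d^{k-2}$ give $|\mathbb EG_j|\le CB|\pi_S|\le C\sqrt BL^{k+1}d^{-1/2}$. The difference $G_j-G_j^J$ has degree at most $k+p$ in the input bits. Lemma D.3 gives
$$|G_j-G_j^J|\le\Delta:=\sqrt B\,d^{-1/5}\qquad\text{w.o.p.}\tag{A.5}$$

*Part 1.* Lemmas D.1 and A.1 give $\mathbb P(|G_j|\le\Delta)\le C\Delta\int_0^{H^2}|\phi|^B=O(d^{-1/5})$. So $s_j=\operatorname{sign}G_j^A$ with probability $1-o(1)$. The variables $yx_i$ and $yx_j$ are independent fair signs, independent of $z^A$. Hence $G_i^A$ and $G_j^A$ are independent and symmetric given $(z_b^A)_b$, and the claim follows.

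*Part 2, for $B\le\sqrt d$.* We have $s_j=\operatorname{sign}\langle h,x_{\cdot,j}\rangle$ for a vector $h\in\mathbb R^B$ common to all $j$. It suffices to bound the sum uniformly over $h$. Multiply each column $x_{\cdot,j}$, together with its tie-breaking coin, by an independent fair sign. This preserves their law.

Given the original columns and coins, at most $\sum_{i\le B}2^i\binom di\le(2d+1)^B$ sign patterns arise as $h$ varies. This is the standard bound on the number of faces of a hyperplane arrangement. By Hoeffding's inequality, the sum exceeds $d^{4/5}$ for some $h$ with probability at most $4(2d+1)^Be^{-cd^{3/5}}$.

*Part 2, for $B>\sqrt d$.* Partition $[d]\setminus A$ into sets $J$ with sizes in $[\sqrt d,2\sqrt d]$, and fix one of them. By the Paley–Zygmund and Chernoff inequalities, w.o.p. at least $cB$ indices $b$ have $|z_b^J|\ge1/2$.

Condition on bits outside $J$ for which this holds. The variables $G_j^J$, $j\in J$, are then independent and symmetric. Lemma D.2 gives $\mathbb P(|G_j^J|\le\Delta)=O(d^{-1/5})$. By Hoeffding's inequality, w.o.p. both
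$$\Big|\sum_{j\in J}\omega_j\operatorname{sign}G_j^J\Big|\qquad\text{and}\qquad\#\{j\in J:|G_j^J|\le\Delta\}$$
are $O(|J|d^{-1/5})$. Apply (A.5) and sum over $J$. ∎

## B Warmup: The Limiting Diffusion

**Proof of Lemma 5.1.**

*Part 1.* Almost surely, $\|W(r)\|\le r^{1/2-1/(4k)}$ for all small $r$. On the ball $\|x-W(r)\|\le\sqrt r$, the map $\Phi(r,\cdot)$ is then bounded by $Cr^{-1/4}$ and is $Cr^{-3/4}$-Lipschitz. Both bounds are integrable at zero. So the integral equation for $X-W$ is a contraction on a short interval, and the stated estimates follow. The drift is locally Lipschitz for $r>0$, so the solution extends uniquely until it leaves every bounded set. Uniqueness makes it adapted, and $\zeta_k>0$.

*Part 2.* We show that $\mathbb P(\zeta_k>2K)\to0$ as $K\to\infty$. Put $h=(2K)^{(k-1)/(2k)}$, and on $\{\zeta_k>K\}$ let $Y(s)=X(K+h^2s)/h$. For $0\le s\le S:=K/h^2$ and until explosion,
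$$dY=\gamma(s)\nabla\Pi(Y)\,ds+d\tilde W,\qquad1\le\gamma\le2^k,$$
where $\tilde W$ is a Brownian motion. Note that $S\to\infty$.

Define $F$ by $F(0)=0$ and $F'(x)=(1+x^2)^{-(k-1)/k}$. It is bounded because $k\ge3$, and $|F''|\le F'\le1$. Let $g=\|\nabla\Pi\|^2F'(\Pi)$, evaluated along $Y$ and set to zero after explosion. Since $\Pi$ is harmonic, Itô's formula shows that $F(\Pi(Y))$ has drift between $g/2$ and $Cg$. Its quadratic variation grows at rate at most $g$.

Localization gives $\mathbb E\int_0^Sg\le C$. Hence some deterministic window $[n,n+1]\subset[0,S]$ satisfies $\mathbb E\int_n^{n+1}g\le C/\lfloor S\rfloor$. The following statements concern this window, on the event $\{\zeta_k>2K\}$, with limits taken in probability.

- Both $\int g$ and the oscillation of $F(\Pi(Y))$ tend to zero, the latter by Doob's inequality.
- The AM–GM inequality gives $\|\nabla\Pi\|^2\ge k|\Pi|^{2-2/k}$, so $g\ge1$ whenever $|\Pi|\ge1$. Outside an event of vanishing probability, $|\Pi|<1$ somewhere in the window, and therefore $|\Pi|\le2$ throughout.
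- Consequently $\int\|\nabla\Pi\|^2\le5\int g\to0$. In particular, $Y(s)$ is uniformly within $o(1)$ of $Y(n)+\tilde W(s)-\tilde W(n)$.

Fix $\epsilon>0$. Whatever $Y(n)$ is, this last process spends expected time $O(\epsilon)$ with some coordinate in $[-2\epsilon,2\epsilon]$. So, outside probability $O(\epsilon)+o(1)$, all $|Y_j|$ exceed $\epsilon$ for half of the window. This forces $\int\|\nabla\Pi\|^2\ge\epsilon^{2k-2}/2$, contrary to the third statement. Thus $\limsup_K\mathbb P(\zeta_k>2K)=O(\epsilon)$, and $\epsilon$ was arbitrary.

*Part 3.* By part 2, it suffices to work on $\{\zeta_k<K\}$ for fixed $K$. Itô's formula gives $d(X_i^2-X_j^2)=2X_i\,dW_i-2X_j\,dW_j$. Up to time $\zeta^R\wedge K$, the quadratic variation is at most $8R^2K$. By Doob's inequality, with probability $1-O(K/R^2)$ we have on this interval
$$|X_i^2-X_j^2|\le R^2/8\quad\text{for all }i,j,\qquad\|W\|_\infty\le R/20.$$
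The first bound gives $\min_j|X_j(\zeta^R)|\ge0.9R$. It also shows that no coordinate vanishes between $\zeta^R$ and the last earlier time with $\|X\|_\infty=R/2$.

If $\Pi$ were negative on that interval, every $|X_j|$ would have negative drift there. It could then grow by at most $R/10$, whereas $\|X\|_\infty$ grows by $R/2$. So $\Pi(X(\zeta^R))>0$. ∎

## C Stochastic Sign GD

For fixed $t$, unrolling (3.1) gives
$$u_t=\kappa_{-1}w_0+\sum_{n=0}^{t-1}\kappa_ns_n,\qquad\sum_{n=-1}^{t-1}\kappa_n^2=1.\tag{C.1}$$
The coefficients are positive and deterministic, and they depend on $t$. Condition 4.2 gives $\kappa_n\le2\kappa_{n-1}$ for $n\ge0$.

**Proof of Lemma 5.4.** Fix $t\le NL$. Under fair independent signs, a coordinate of $u_t$ would have characteristic function
$$\Psi(\theta)=e^{-\theta^2\kappa_{-1}^2/2}\prod_{n=0}^{t-1}\cos(\theta\kappa_n).$$
For $\theta\le1$, we have $\Psi(\theta)=1-\theta^2/2+O(\theta^4)$. We claim that $|\Psi(\theta)|\le e^{-1/2}$ for $\theta\ge1$. If all $\theta\kappa_n\le1$, then $|\Psi(\theta)|\le e^{-\theta^2/2}$. Otherwise take the first $n\ge-1$ with $\theta\kappa_n>1$. If $n=-1$, the Gaussian factor suffices. If not, $\theta\kappa_n\in(1,2]$, so $|\cos(\theta\kappa_n)|\le\cos1<e^{-1/2}$.

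Now fix a block $I$ and a frequency $\theta$. For $0\le n\le t$, let $U_n=\kappa_{-1}w_0+\sum_{0\le i<n}\kappa_is_i$ and
$$F_n=\frac1{|I|}\sum_{j\in I}e^{\mathrm i\theta U_{n,j}}\prod_{i=n}^{t-1}\cos(\theta\kappa_i).$$
Hoeffding's inequality gives $|F_0-\Psi(\theta)|\le d^{-1/5}$ w.o.p. Since $s_{n,j}=\pm1$, we have $F_{n+1}-F_n=\gamma_nY_n$, where
$$\gamma_n=\sin(\theta\kappa_n)\prod_{i=n+1}^{t-1}\cos(\theta\kappa_i),\qquad Y_n=\frac{\mathrm i}{|I|}\sum_{j\in I}e^{\mathrm i\theta U_{n,j}}s_{n,j}.$$
The sum $\sum_n\gamma_n^2$ telescopes to $1-\prod_{n\ge0}\cos^2(\theta\kappa_n)\le1$.

Let $\bar Y_n=Y_n\mathbf 1\{n<\nu,\ |Y_n|\le Cd^{-1/5}\}$. By Lemma A.3, applied given $\mathcal F_n$, w.o.p. $\bar Y_n=Y_n$ for all $n<t\wedge\nu$. Lemmas 5.3 and A.3 also give $|\mathbb E[\bar Y_n\mid\mathcal F_n]|\le2(Nd)^{-1/2}$.

By Cauchy–Schwarz, the predictable part of $\sum_n\gamma_n\bar Y_n$ is at most $2\sqrt{L/d}$. By Azuma's inequality, its martingale part is at most $d^{-1/6}/2$ w.o.p. So, w.o.p., $t\le\nu$ implies
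$$\Big|\frac1{|I|}\sum_{j\in I}e^{\mathrm i\theta u_{t,j}}-\Psi(\theta)\Big|\le d^{-1/6}.\tag{C.2}$$
Take a union bound over $t\le NL$, the blocks, and $\theta\in d^{-1}\mathbb Z\cap[0,H^3]$.

On the resulting event, suppose that $t=\nu\le NL$ and $\nu<\tau$. Then $\|u_t\|_\infty\le L$. By Lipschitz continuity, (C.2) holds for all $\theta\in[0,H^3]$ with error $2d^{-1/6}$. Since $e^{-1/2}<2/3$, this gives (5.1). Expanding the cosines at $\theta=d^{-1/24}$ gives
$$\|u_t\|^2/d=1+O\big(\theta^2L^4+\theta^{-2}d^{-1/6}+L^2/d\big)=1+O(L^4d^{-1/12}).$$
Thus $u_\nu$ is regular, a contradiction. ∎

**A good event.** Let $m_t$ be the right side of (C.1) with $s_n$ replaced by $s_n-\mu_n$. By Hoeffding's lemma, each $m_{t,j}$ is sub-Gaussian with variance proxy $1$. Since $N\le d^{O(1)}$, there is an event $\mathcal G$ of probability at least $1-1/N$ on which the conclusion of Lemma 5.4 holds and $\|m_t\|_\infty\le C\sqrt L$ for all $t\le NL$.

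Cauchy–Schwarz gives
$$|u_{t,j}-m_{t,j}|\le\Big(\sum_{n<t}\mu_{n,j}^2\Big)^{1/2}.\tag{C.3}$$
Together with Lemma 5.3, this shows that on $\mathcal G$,
$$|u_{t,j}|\le C\sqrt L\qquad(j\notin A,\ t\le\nu\wedge NL).\tag{C.4}$$

**Proof of Theorem 4.4.** We may assume $T\le N$. Put
$$Q_t=\sum_{n<t\wedge\nu}\sum_{j\in A}\mu_{n,j}^2,\qquad\nu'=\nu\wedge\min\{t:Q_t>1\}.$$
For $t<\nu'$ and $j\in A$, (C.3) gives $|u_{t,j}|\le|m_{t,j}|+1$. Lemma 5.3 and Hölder's inequality then give, for every $j\in[d]$,
$$\mathbb E[\mu_{t,j}^2;\,t<\nu']\le C/N.\tag{C.5}$$
So $\mathbb EQ_{T\wedge\nu'}\le CT/N$. For $0<x\le1$, the event $Q_T>x$ implies $Q_{T\wedge\nu'}>x$. Hence
$$\mathbb P(Q_T>x)\le\frac{CT}{xN}.\tag{C.6}$$

On $\mathcal G\cap\{Q_T\le1\}$, (C.3) and (C.4) give $\|u_t\|_\infty\le C\sqrt L<L$ for all $t\le T\wedge\nu$. If $\nu\le T$, then $\nu=\tau$, which contradicts this bound. So $\nu'>T$ on this event. Regularity gives $\|u_t\|\ge\sqrt d/2$, and part 1 follows.

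For part 2, fix $j$ and replace $s_{t,j}$ by independent fair signs for $t\ge\nu'$. This changes the sequence $(w_{0,j},s_{0,j},\dots,s_{T-1,j})$ with probability at most $CT/N$.

A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. By the chain rule, Jensen's inequality and (C.5), the modified sequence has relative entropy at most $CT/N$ from a standard Gaussian followed by independent fair signs. This reference law does not depend on $j$, and neither does the map from the sequence to the trajectory. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Proof of Theorem 4.3.** Negating one coordinate in $A$, in both the weights and the inputs, is equivalent to negating $a$. We may therefore assume $\varsigma=1$. Let
$$V_t=\frac{(w_{t,j})_{j\in A}}{\eta\sqrt N},\qquad r_t=\frac{t+\eta^{-2}}N,\qquad\text{so that}\qquad(u_{t,j})_{j\in A}=\frac{V_t}{\sqrt{r_t}}.$$
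Let $M_0=V_0$, and let $M$ have increments $(s_{t,j}-\mu_{t,j})_{j\in A}/\sqrt N$ for $t<\nu$. From time $\nu$ on, continue it with independent fair signs divided by $\sqrt N$. Lemma 5.3 gives
$$V_{t+1}-V_t=\frac{\Phi(r_t,V_t)+O(d^{-1/25})}N+M_{t+1}-M_t\qquad(t<\nu).\tag{C.7}$$

Since $\eta^2N\to\infty$, we have $M_0\to0$ in probability and $r_t-t/N\to0$. By Lemmas 5.3, A.3 and D.4, the process $M_{\lfloor rN\rfloor}$ converges in law to $W$. By Skorokhod's representation, we may couple the processes so that this convergence is almost sure and locally uniform. Let $X$ solve (4.2) with this $W$, and write $X^d(r)=V_{\lfloor rN\rfloor}$. We work on $\mathcal G$.

*Step 1: tracking the diffusion.* Fix $K$ and $R$, and put $r_*=\zeta^R\wedge K$. We claim that $\mathbb P(\nu>r_*N)\to1$, and that $\sup_{r\le r_*}\|X^d-X\|\to0$ in probability.

Let $\epsilon>0$ be small. Apply (C.6) with $T=\lceil\epsilon N\rceil$ and $x=\sqrt\epsilon$. With probability $1-O(\sqrt\epsilon)$, we have $\nu>T$ and, by Cauchy–Schwarz,
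$$\|V_t-M_t\|\le\sqrt{\epsilon Q_T}\le\epsilon^{3/4}\qquad(t\le\epsilon N).$$
By Lemma 5.1, $\|X^d-X\|\le C\epsilon^{3/4}+o(1)$ on $[0,\epsilon]$, outside an event whose probability vanishes with $\epsilon$.

Consider $r\in[\epsilon,r_*]$ up to the first time that $\|X^d-X\|>\sqrt\epsilon$. The jumps of $X^d$ tend to zero, so the distance stays below $2\sqrt\epsilon$ up to and including that time. The coordinates of $u$ in $A$ are then bounded independently of $d$. By (C.4), neither $\tau$ nor $\nu$ is reached, and (C.7) applies.

On the ball of radius $2\sqrt r$ about $X(r)$, the map $\Phi(r,\cdot)$ has Lipschitz constant
$$\Lambda(r)=Cr^{-1/2}\big(1+\|X(r)\|/\sqrt r\big)^{k-2}.$$
By Lemma 5.1, $\int_0^{r_*}\Lambda$ is almost surely finite. It does not depend on $\epsilon$ or $d$. For fixed $\epsilon$, replacing $r_{\lfloor rN\rfloor}$ by $r$ in (C.7) costs $o(1)$ in total. Gronwall's inequality gives
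$$\|X^d(r)-X(r)\|\le\big(C\epsilon^{3/4}+o(1)\big)\exp\Big(\int_0^{r_*}\Lambda\Big).$$
As $d\to\infty$ and then $\epsilon\to0$, the right side is below $\sqrt\epsilon$ with probability tending to one. The distance then never exceeds $\sqrt\epsilon$ on $[0,r_*]$, which proves the claim.

*Step 2: growth.* Fix $\epsilon'>0$. Choose $K$ large, and then $R$ large. By Lemma 5.1 and Step 1, the following hold with probability at least $1-\epsilon'-o(1)$:

- $\zeta_k<K$, and $\|W\|_\infty\le R/20$ on $[0,K+1]$;
- $t_1:=\lfloor\zeta^RN\rfloor<\nu$;
- $\Pi(V_{t_1})>0$, and all $|V_{t_1,j}|$ lie in $[0.8R,1.1R]$.

Negating an even number of coordinates preserves the form of (C.7). We may thus assume that all coordinates of $V_{t_1}$ are positive. Define
$$Y_{t_1}=V_{t_1},\qquad Y_{t+1}=Y_t+\Phi(r_t,V_t)/N,\qquad E_t=V_t-Y_t.$$
By (C.7), $\|E_t\|_\infty\le R/10+o(1)\le R/8$ for $t_1\le t\le\nu\wedge(K+1)N$. By induction on this range, each $Y_{t,j}$ increases and $V_{t,j}\ge Y_{t,j}/2>0$. Hence $\underline Y_t=\min_jY_{t,j}$ satisfies
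$$\underline Y_{t+1}\ge\underline Y_t+c_K\underline Y_t^{\,k-1}/N.$$

From a level $y$, it doubles within $C_KNy^{2-k}+1$ steps. Before time $\nu$ we have $\|V_t\|_\infty\le L\sqrt{K+2}$, so only $O_K(\log L)$ doublings can occur. Summing the geometric series gives
$$0\le\nu-t_1\le C_KNR^{2-k}+O_K(\log L).$$
For large $R$, this places $\nu$ before $(K+1)N$. Thus $\nu=\tau$ and $|\tau/N-\zeta^R|\le C_KR^{2-k}+o(1)$. Since $\zeta^R\uparrow\zeta_k$, the limit law follows.

*Step 3: balance.* For distinct $i,j\in A$ and $t_1\le t<\tau$, the difference $\Delta_t=Y_{t,i}-Y_{t,j}$ obeys
$$\Delta_{t+1}=(1-h_t)\Delta_t-h_t(E_{t,i}-E_{t,j}),\qquad h_t=\frac{r_t^{-(k-1)/2}}N\prod_{n\in A\setminus\{i,j\}}V_{t,n}.$$
Here $0\le h_t\le L^{k-2}N^{-1/2}\le1$. Since $|\Delta_{t_1}|\le0.3R$ and $|E_{t,i}-E_{t,j}|\le R/4$, induction gives $|\Delta_\tau|\le0.3R$.

So the coordinates of $V_\tau$ are positive and differ by at most $R$. As $r_\tau\ge\zeta^R$, the values $|u_{\tau,j}|$ for $j\in A$ differ by at most $R/\sqrt{\zeta^R}$, which does not depend on $d$. We also have $\|u_\tau\|_\infty>L$, while (C.4) bounds the coordinates outside $A$ by $C\sqrt L$.

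It follows that $|w_{\tau,j}|/\|w_\tau\|_\infty$ tends to $1$ on $A$ and uniformly to $0$ off $A$. The product of the signs on $A$ is $1=\varsigma$. Since $\epsilon'$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 4.5.** Theorem 4.3 applies to the neuron whose degree has the parity of $k$. For the other neuron, $\mu_t=0$ by Proposition 4.1, so $u_t=m_t$. It therefore stops by time $T$ with probability at most $2d(T+1)e^{-L^2/2}$. This tends to zero for $T=O(d^{k-1})$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Esseen, 1966).** *For a real random variable $V$ and $h>0$,*
$$\mathbb P(|V|\le h)\le Ch\int_0^{1/h}|\mathbb Ee^{\mathrm i\xi V}|\,d\xi.$$

**Lemma D.2 (Erdős, 1945).** *Let $\varepsilon_b$ be independent fair signs, and suppose that at least $n\ge1$ of the real numbers $h_b$ satisfy $|h_b|\ge h>0$. Then for every $\Delta\ge0$,*
$$\mathbb P\Big(\Big|\sum_bh_b\varepsilon_b\Big|\le\Delta\Big)\le\frac{C(1+\Delta/h)}{\sqrt n}.$$

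**Lemma D.3 (O'Donnell, 2014, Theorem 9.23).** *Let $F$ be a nonzero polynomial of degree at most $n$ in independent fair signs. For $x\ge(2e)^{n/2}$,*
$$\mathbb P\big(|F|\ge x(\mathbb EF^2)^{1/2}\big)\le\exp\Big(-\frac n{2e}x^{2/n}\Big).$$

**Lemma D.4 (a special case of Ethier and Kurtz, 1986, Theorem 7.1.4).** *Consider martingales $M^N$ in $\mathbb R^k$, started at $0$, with $N\to\infty$. Suppose that their increments are bounded by $C/\sqrt N$ and have conditional covariance $(I+o(1))/N$, uniformly. Then $M^N_{\lfloor rN\rfloor}$ converges in law to standard Brownian motion, locally uniformly in $r$.*
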